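# Sharp Identifiability of Zero-Inflated Bayesian Networks with Unknown Count Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-inflated Poisson Bayesian networks (ZIPBNs) are known to be identifiable, but this does not say how far apart two causal structures are. We answer that question in a larger model in which the count distribution of every node is unknown. The relevant quantity is the *signal* of an edge, the change that the parent produces in the log-odds that a zero of the child is structural. Suppose all signals are at least $\Gamma$ and a tightness condition holds. Then networks with different ancestor relations are at total variation distance at least $c\Gamma$, where $c$ depends on neither the number of nodes $p$ nor the degrees. This order is attained at every two-node ZIPBN. For bounded in-degree, the minimax sample size for learning the graph is of order $\Gamma^{-2}\log p$, and a polynomial-time algorithm achieves it. In a ZIPBN, orienting a weak edge is no harder in order than detecting it, except near one explicit curve of coefficients. Neither faithfulness nor moment conditions are assumed.

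## 1 Introduction

This paper studies how much information zero-inflated counts carry about causal direction. Conditional independence determines a Bayesian network (BN) only up to Markov equivalence, so the remaining edges must be oriented from distributional assumptions. An identifiability theorem shows that this is possible with infinite data. To know what is possible with a finite sample, one needs the distance between competing structures.

For continuous data, identifiability follows from non-Gaussian errors (Shimizu *et al.*, 2006), nonlinear additive noise models (Peters *et al.*, 2014), or equal error variances. In the equal-variance Gaussian case, nearly matching upper and lower bounds on the sample size are available (Gao *et al.*, 2022; Daskalakis *et al.*, 2025).

For counts, Park & Raskutti (2015) and Park & Park (2019) identified BNs from moment relations of a known family. Song *et al.* (2026) allowed the family to be unknown, provided that the canonical parameter is nonlinear in each parent. Deng *et al.* (2026) gave finite-sample guarantees for generalized linear BNs under an assumed likelihood gap between correct and incorrect orderings.

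For zero-inflated counts, Choi *et al.* (2020) proved that no two ZIPBNs are distribution equivalent. Choi & Ni (2023) extended this to zero-inflated generalized hypergeometric models with specified families and links. Yu *et al.* (2023) treated hurdle Gaussian models, and Taskin *et al.* (2026) proved consistency of an order-based score for ZIPBNs with a fixed number of nodes. These results are qualitative. To our knowledge, no separation bound or optimal sample size is known for these models.

We strengthen the theorem of Choi *et al.* (2020) to a sharp inequality, and we drop the Poisson assumption. The direction of an edge is read from the excess zeros themselves. This gives a separation bound that is free of dimension and degree (Theorem 1), a matching construction (Theorem 2), and the minimax sample size (Theorem 3). The qualitative conclusion also survives when the link of the count component is unknown (Theorem 4).

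## 2 Zero-inflated Bayesian networks

### 2.1 Sampling model

Let $\mathcal G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$, $p\ge2$, with parent sets $pa(j)$. We assume causal sufficiency, so that the counts $\boldsymbol X=(X_1,\dots,X_p)$ have law $P(\boldsymbol x)=\prod_j f_j(x_j\mid\boldsymbol x)$, where $f_j$ depends on $\boldsymbol x$ through the parents of $j$.

Each node has unknown weights $h_j(y)\ge0$, $y=0,1,\dots$, which are positive for $y\le3$ and normalized by $h_j(0)=h_j(1)=1$. With $A_j(u)=\log\sum_y h_j(y)e^{yu}$, we take

$$f_j(y\mid \boldsymbol x)=\eta_j I(y=0)+(1-\eta_j)h_j(y)e^{yu_j-A_j(u_j)},\tag{1}$$

$$v_j=\log\frac{\eta_j}{1-\eta_j}=\delta_j+\sum_{k\in pa(j)}\alpha_{jk}x_k,\qquad u_j=\gamma_j+\sum_{k\in pa(j)}\beta_{jk}x_k.\tag{2}$$

Here $A_j(u_j)$ must be finite at all possible parent values. Every edge $k\to j$ has positive *strength* $s_{jk}=|\alpha_{jk}|+|\beta_{jk}|$. The choice $h_j(y)=1/y!$ gives the ZIPBN, with rate $\lambda_j=e^{u_j}=A_j(u_j)$. Other choices give binomial, negative binomial and hyper-Poisson components.

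A zero is *structural* if it comes from the first term of (1). The log-odds that an observed zero is structural is
$$w_j=v_j+A_j(u_j).$$
Writing $g_j=\log(1+e^{w_j})$, we have

$$\log f_j(y\mid\boldsymbol x)=\log(1-\eta_j)-A_j(u_j)+\log h_j(y)+yu_j+g_jI(y=0).\tag{3}$$

Let $\boldsymbol x^{k\leftarrow y}$ denote $\boldsymbol x$ with coordinate $k$ set to $y$, and put
$$D_{jk}(\boldsymbol x)=\max_{y\in\{1,3\}}\left|w_j(\boldsymbol x^{k\leftarrow y})-w_j(\boldsymbol x^{k\leftarrow2})\right|.$$
The *signal* $\Gamma_{jk}$ of the edge $k\to j$ is the largest median of $D_{jk}(\boldsymbol X)$ given $X_k=2$. In a ZIPBN, direct substitution gives

$$D_{jk}=|\alpha_{jk}+\lambda\sinh\beta_{jk}|+\lambda(\cosh\beta_{jk}-1),\qquad \lambda=\lambda_j(\boldsymbol x^{k\leftarrow 2}).\tag{4}$$

A uniform bound must exclude degenerate sequences of networks, such as those in which a variable becomes identically zero. Let
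$$\Lambda_j=|u_j|+|v_j|+A_j(u_j)+|\log h_j(2)|+|\log h_j(3)|.$$
Fix a nonincreasing function $\tau$ that tends to zero, however slowly. We require, for all $j,k\in V$, $y\in\{0,1,2,3\}$ and $t>0$,

$$P\{\Lambda_j(\boldsymbol X^{k\leftarrow y})>t\}\le\tau(t),\qquad P(X_j>t)\le\tau(t).\tag{5}$$

Every network satisfies (5) for some $\tau$. By Markov's inequality, a single $\tau$ serves all ZIPBNs, of any size, with a common bound on $|\delta_j|+|\gamma_j|+\sum_k s_{jk}$ and on $EX_j$.

For $0<\Gamma\le1$, let $\mathcal P(\tau,\Gamma)$ be the class of networks that satisfy (5) and have all signals at least $\Gamma$. For $1\le d\le p$, let $\mathcal P_d(\tau,\Gamma)$ be the subclass with at most $d$ parents per node. The number of children is never restricted.

**Proposition 1.** *Under (5), there is $c=c(\tau)>0$ such that every edge has $\Gamma_{jk}\ge c\min(1,s_{jk})^2$. If $\alpha_{jk}\beta_{jk}\ge0$, then $\Gamma_{jk}\ge c\min(1,s_{jk})$.*

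### 2.2 Identifiability

Write $\mathrm{TV}$ for total variation distance and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for Hellinger distance, so that $\mathrm{TV}\le H$.

**Theorem 1.** *Let $P,Q\in\mathcal P(\tau,\Gamma)$ have graphs $\mathcal G,\mathcal G'$ and possibly different count distributions.*

*(a) If some node has different ancestors in $\mathcal G$ and $\mathcal G'$, then $\mathrm{TV}(P,Q)\ge c\,\Gamma$, where $c>0$ depends only on $\tau$.*

*(b) If $\mathcal G\ne\mathcal G'$ and both have in-degree at most $d$, the same holds with $c>0$ depending only on $\tau$ and $d$.*

By Proposition 1, any two networks lie in a common class $\mathcal P_d(\tau,\Gamma)$. Hence all networks of the form (1)–(2) are identifiable, and Theorem 1 of Choi *et al.* (2020) is the Poisson case of this consequence. The next result shows that the signal is the right measure of separation.

**Theorem 2.** *Let $P$ be a two-node ZIPBN with graph $1\to2$, parameters in $[-W,W]$, and signal $\Gamma$. There are $c,C>0$, depending only on $W$, for which the following hold.*

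*(a) Every network $Q$ with graph $2\to1$ has $\mathrm{TV}(P,Q)\ge c\Gamma$.*

*(b) Some ZIPBN $Q$ with graph $2\to1$, parameters in $[-C,C]$, and signal at least $\Gamma$ has $H(P,Q)\le C\Gamma$.*

The proofs are in the Supplementary Material. They rest on an asymmetric contrast. For distinct $k,j\in U\subseteq V$, write $P(x,y,z)=P(X_k=x,X_j=y,\boldsymbol X_{U\setminus\{j,k\}}=z)$. For $x\in\{1,3\}$ and $z$ in the support, define

$$\Delta_{k\to j}(U,z,x)=\log\frac{P(x,0,z)P(x,2,z)}{P(x,1,z)^2}-\log\frac{P(2,0,z)P(2,2,z)}{P(2,1,z)^2}.\tag{6}$$

Say that $U$ *closes at* $j$ if it contains $j$ and $pa(j)$ but no descendant of $j$.

**Lemma 1.** *If $U$ closes at $j$ and $k\in U\setminus\{j\}$, then*
$$\Delta_{j\to k}(U,z,x)=0,\qquad \Delta_{k\to j}(U,z,x)=g_j(x_k=x,z)-g_j(x_k=2,z).$$

*Proof.* The local Markov property gives $P(\boldsymbol x_U)=P(\boldsymbol x_{U\setminus\{j\}})f_j(x_j\mid\boldsymbol x)$. Terms of the logarithm that lack $x_j$ or $x_k$ cancel in both contrasts. By (3), only $x_ju_j+g_jI(x_j=0)$ remains. In $\Delta_{j\to k}$ we have $x_j\ge1$, and $x_ju_j$ has zero second difference in $x_k$. In $\Delta_{k\to j}$, the second difference over $x_j=0,1,2$ equals $g_j$. ∎

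If two DAGs have different ancestor relations, we find an edge and a set that closes at its head in one graph and at its tail in the other. Lemma 1 then gives incompatible values for one contrast. With many parents, individual cells can be very rare, so we turn this incompatibility into a bounded test function that aggregates over cells.

Differencing a log-likelihood is the technique of Choi *et al.* (2020), and Song *et al.* (2026) use second differences to remove an unknown family. The reduction to a pair of nodes is in the spirit of Peters *et al.* (2014). Our test function is a linear form of the cross-product criterion for compatibility of conditional distributions (Arnold & Press, 1989).

Faithfulness plays no role in this argument, but zero inflation is essential. If $\eta_j\equiv0$, a two-node law has the form $a(x)b(y)e^{\beta xy}$, and with unknown weights it factorizes in both directions. This is the affine exception of Song *et al.* (2026).

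### 2.3 Structural learning

Let $\widehat P$ be the empirical distribution of $n$ independent observations, and let $\widehat\Delta$ be (6) computed from $\widehat P$. The constants $L,q,c_0$ below depend only on $\tau$ and $d$ and are specified in the Supplementary Material.

The *common values* of $X_i$ form the set $B_i=\{y\le L:\widehat P(X_i=y)\ge q\}$. Call the arrow $k\to j$ *visible in $U$* if $|\widehat\Delta_{k\to j}(U,z,x)|>c_0\Gamma$ for some $x\in\{1,3\}$ and some vector $z$ of common values. Undefined contrasts are ignored. Algorithm 1 checks a candidate parent set against its small supersets, as Bresler *et al.* (2008) do for neighborhoods in undirected models.

---

**Algorithm 1** Structural learning from excess zeros

1. **Input:** $\widehat P$, $d$, $\Gamma$, $\tau$. Set $R=V$.
2. **while** $R\neq\emptyset$ **do**
3. &emsp;Find $j\in R$ and $T\subseteq R\setminus\{j\}$, $|T|\le d$, with the following property. For every $U$ with $T\cup\{j\}\subseteq U\subseteq R$ and $|U|\le2d+1$, the visible arrows in $U$ that touch $j$ are exactly $\{k\to j:k\in T\}$. Stop if there is no such pair.
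4. &emsp;Set $\widehat{pa}(j)=T$ and remove $j$ from $R$.
5. **Output:** the parent sets $\widehat{pa}(j)$.

---

**Theorem 3.** *Let $0<\zeta\le1/100$.*

*(a) Over $\mathcal P_d(\tau,\Gamma)$, the ancestors of all nodes can be recovered with probability at least $1-\zeta$ whenever*
$$n\ge C(\tau)\,\Gamma^{-2}\{d\log p+\log(1/\zeta)\}.$$

*(b) Over $\mathcal P_d(\tau,\Gamma)$, Algorithm 1 returns $\mathcal G$ with probability at least $1-\zeta$ whenever*
$$n\ge C(\tau,d)\,\Gamma^{-2}\log(p/\zeta).$$
*For fixed $\tau$ and $d$, it uses $O\{(n+p)p^{2d+1}\}$ operations.*

*(c) Let $P,Q,\Gamma$ be as in Theorem 2(b). Consider the ZIPBNs made of $\lfloor p/2\rfloor$ independent pairs, each with law $P$ or $Q$, and one fixed isolated node if $p$ is odd. Any estimator that recovers the ancestor relation of each of them with probability at least $1-\zeta$ needs*
$$n\ge c(W)\,\Gamma^{-2}\log(p/\zeta).$$

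The bounds match for fixed $d$. For growing $d$, a factor of $d$ remains between (a) and (c), and we do not give an efficient implementation of the estimator in (a).

### 2.4 Unknown link functions

Linearity of $u_j$ is used for the bounds above. It is not needed for identifiability itself.

**Theorem 4.** *In (1)–(2), let each $u_j$ be an arbitrary unknown function of the parents. Suppose that for each edge $k\to j$, either $\alpha_{jk}\ne0$, or $u_j$ is nonconstant over $x_k\in\{1,2,3\}$ for some possible values of the other parents. Then two such networks with the same distribution have the same graph.*

This covers the linear models of Choi & Ni (2023) with injective links and supports containing $\{0,1,2,3\}$, without specifying the family or the link. It does not cover smaller supports or their nonlinear zero-inflation predictors.

## 3 Examples

Formula (4) separates three kinds of weak edge in a two-node ZIPBN with bounded intercepts.

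| Edge of strength $\varepsilon$ | Signal | Order of sample size for orientation |
|---|---|---|
| Zero part only, $\beta=0$ | $\lvert\alpha\rvert$ | $\varepsilon^{-2}$ |
| Rate only, $\alpha=0$ | $\lambda(e^{\lvert\beta\rvert}-1)$ | $\varepsilon^{-2}$ |
| Balanced, $\alpha=-\lambda\sinh\beta$ | $\lambda(\cosh\beta-1)$ | $\varepsilon^{-4}$ |

On the balance curve, the parent changes the probabilities of structural and Poisson zeros in nearly the same proportion. Both regimes persist in large networks.

**Corollary 1.** *There is a function $\tau_0$, tending to zero, such that the following holds for fixed $\tau\ge\tau_0$ and $d$. Among networks that satisfy (5) and have in-degree at most $d$, the minimax sample size for recovering $\mathcal G$ with error probability $\zeta\le1/100$ is of order*

1. *$\Gamma^{-2}\log(p/\zeta)$, if all signals are at least $\Gamma\le1$;*
2. *$\varepsilon^{-2}\log(p/\zeta)$, if all strengths are at least $\varepsilon\le1$ and all $\alpha_{jk}\beta_{jk}\ge0$;*
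3. *$\varepsilon^{-4}\log(p/\zeta)$, if all strengths are at least $\varepsilon\le1$ and the signs are unrestricted.*

*These orders are unchanged if the count components are known to be Poisson. The second is also unchanged if a causal ordering is supplied.*

*Proof.* The upper bounds follow from Theorem 3(b) and Proposition 1. For the lower bounds, use Theorem 3(c) with $W=10$ and zero intercepts, taking $(\alpha,\beta)$ equal to $(\Gamma,0)$, $(\varepsilon,0)$ and $(-e^{2\varepsilon}\sinh\varepsilon,\varepsilon)$ respectively. The reversed edge constructed in Section D has the same $\beta$, and it has the same $|\alpha|$ when $\beta=0$. It therefore lies in the required class. All these pairs have bounded parameters, so they share a function $\tau_0$ in (5).

When an ordering is supplied, replace $Q$ by $P$ with its edge deleted. By (11) below, $H(P,Q)=O(\varepsilon)$, and the proof of Theorem 3(c) applies. ∎

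## Broader Impact

The results indicate which causal directions in zero-inflated data, such as single-cell gene expression counts, can be estimated at a given sample size. Edges near the balance curve deserve particular caution. The guarantees assume that there are no hidden common causes and that the zero-inflation model is correct.

# Supplementary Material

We first fix constants that depend only on $\tau$. If $\Lambda_j(\boldsymbol x)\le t$, then (1) gives $f_j(y\mid\boldsymbol x)\ge e^{-3t}/2$ for $y\le3$. Choose $t_0$ with $\tau(t_0)\le1/2$. Taking $k=j$ in (5) yields

$$P(X_j=y)\ge b:=e^{-3t_0}/4\quad(y\le3),\qquad |\log h_j(2)|+|\log h_j(3)|\le t_0.$$

Choose $K\ge t_0$ with $3\tau(K)\le b/32$, and put $c_0=e^{-2K}/4$. The function $w\mapsto\log(1+e^w)$ has slope at most $1$ everywhere, and at least $2c_0$ on $[-2K,2K]$.

## A. Proof of Proposition 1

Given $X_k=2$, the event $\Lambda_j\le K$ has probability at least $1/2$. It therefore suffices to bound $D_{jk}$ at a point of this event. Drop the node indices, let $u,v$ be the predictors at this point, and let $g_x$ be the value of $g_j$ when $x_k=x$.

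Let $Z$ take the value $0$ with weight $e^{-g_2}$, and the value $\alpha+\beta y$ with weight $h(y)e^{v+yu-g_2}$ for $y\ge0$. These weights sum to one, and
$$e^{g_3-g_2}=Ee^{Z},\qquad e^{g_1-g_2}=Ee^{-Z}.$$
The three outcomes that give $0$, $\alpha$ and $\alpha+\beta$ each have weight at least $e^{-2K}/2$. For an independent copy $Z'$, the inequality $\cosh t\ge1+t^2/2$ gives

$$e^{g_1-2g_2+g_3}=E\cosh(Z-Z')\ge1+\tfrac14e^{-4K}(\alpha^2+\beta^2).\tag{7}$$

Since $g_1-2g_2+g_3\le2D_{jk}$, the first claim follows.

If $\alpha\beta\ge0$, one of the two moves $x_k=2\pm1$ increases $w_j$ by $|\alpha|+A(u+|\beta|)-A(u)$. The count component puts mass $e^{u-A(u)}\ge e^{-K}$ on the value $1$. The increase is therefore at least $|\alpha|+\log(1+e^{-K}|\beta|)$, which proves the second claim. ∎

## B. Proof of Theorems 1(a) and 3(a)

**Lemma 2.** *Suppose $\mathcal G$ and $\mathcal G'$ have different ancestor relations. After possibly interchanging them, there are an edge $j\to m$ of $\mathcal G$ and a set $U$ that closes at $m$ in $\mathcal G$ and at $j$ in $\mathcal G'$.*

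*Proof.* We may assume that some node $i$ has an ancestor in $\mathcal G$ that is not an ancestor in $\mathcal G'$. Take a topological ordering of $\mathcal G'$ that begins with the $\mathcal G'$-ancestors of $i$, followed by $i$. It is not a topological ordering of $\mathcal G$.

Let $j$ be the last node in this ordering that is preceded by one of its $\mathcal G$-children, say $l$. Let $R$ consist of $j$ and its predecessors. Then $R$ contains $pa'(j)$ and no $\mathcal G'$-descendant of $j$. By the choice of $j$, it also contains the $\mathcal G$-parents of all its members.

Let $m$ be the last member of $pa'(j)\cup\{l\}$ in a topological ordering of $\mathcal G$, and put
$$U=\{j,m\}\cup pa'(j)\cup pa(m)\subseteq R.$$
This set closes at $j$ in $\mathcal G'$. Its members other than $m$ precede $m$ in the ordering of $\mathcal G$, so it closes at $m$ in $\mathcal G$. If $m=l$, then $j\to m$ is an edge of $\mathcal G$. Otherwise $m\to j$ is an edge of $\mathcal G'$, and we interchange the graphs and the names of the two nodes. ∎

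Let $\mathcal H_d$ consist of the intersections of at most $31$ half-spaces, each involving at most $d$ coordinates. Half-spaces may be open, closed or trivial. Put
$$\|P-Q\|_d=\sup_{B\in\mathcal H_d}|P(B)-Q(B)|\le\mathrm{TV}(P,Q).$$

**Lemma 3.** *If $P,Q\in\mathcal P_d(\tau,\Gamma)$ have different ancestor relations, then $\|P-Q\|_d\ge c_1\Gamma$, where $c_1>0$ depends only on $\tau$.*

*Proof.* Take $j,m,U$ from Lemma 2, with $P$ the law for $\mathcal G$. Since $\Gamma\le1$, we may assume $\|P-Q\|_d\le b/32$.

Let $Z=\boldsymbol X_{U\setminus\{j,m\}}$. Write $u_x,v_x,w_x,g_x$ for the quantities of node $m$ under $P$ when $X_j=x$, and let $\alpha,\beta$ be the coefficients of $j\to m$. Write $u'_y=u'_0+\beta'y$ for the count predictor of node $j$ under $Q$ when $X_m=y$, where $\beta'$ may be zero. All these predictors are functions of $Z$.

*Step 1: an event on which the signal has one sign.* Define
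$$\mathcal E_1=\{|u_x|,|v_x|,A_m(u_x)\le K\text{ for }x=1,2,3\},\qquad \mathcal E_2=\{|u'_y|\le K\text{ for }y=0,1,2\}.$$
Since $A_m$ is increasing, these are intersections of $15$ and $6$ half-spaces. By (5), $P(\mathcal E_1^c)\le b/32$ and $Q(\mathcal E_2^c)\le b/32$. Hence $P(\mathcal E_2^c)\le b/16$.

By the definition of the signal, $P(X_j=2,D_{mj}\ge\Gamma)\ge b/2$. There are therefore $x\in\{1,3\}$ and $\sigma\in\{-1,1\}$ such that
$$\mathcal E=\mathcal E_1\cap \mathcal E_2\cap\{\sigma(w_x-w_2)\ge\Gamma\}$$
satisfies $P(X_j=2,\mathcal E)\ge b/16$. Fix this $x$ and $\sigma$.

On $\mathcal E_1$, the difference
$$w_x-w_2=(x-2)\alpha+A_m\{u_2+(x-2)\beta\}-A_m(u_2)$$
is a monotone function of $u_2$, because $A_m$ is convex. Thus $\mathcal E$ is an intersection of $22$ half-spaces. Moreover,

$$\sigma(g_x-g_2)\ge2c_0\Gamma\ \text{ on }\mathcal E,\qquad P(X_j=2,X_m=1,\mathcal E)\ge be^{-3K}/32.\tag{8}$$

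*Step 2: a test function.* Put $\kappa=(x-2)(\beta-\beta')$. Set $y=2$ if $|\kappa|\ge c_0\Gamma$, and $y=0$ otherwise. On $\mathcal E$, define
$$\rho_t=\begin{cases}h_m(2)e^{u_t},&y=2,\\ e^{-u_t}+e^{-u_t}e^{v_t}e^{A_m(u_t)},&y=0,\end{cases}\qquad t\in\{2,x\},$$
$$r_t=\frac{h'_j(2)}{h'_j(x)}e^{-(x-2)u'_t},\qquad t\in\{1,y\}.$$
By (3), $\rho_t$ is the odds of $X_m=y$ against $X_m=1$ under $P$, given $X_j=t$ and $Z$. Likewise, $r_t$ is the odds of $X_j=2$ against $X_j=x$ under $Q$, given $X_m=t$ and $Z$. These statements use that $U$ closes at $m$ and at $j$ in the respective graphs.

With $I_{st}=I(X_j=s,X_m=t)$, define $F=0$ outside $\mathcal E$, and on $\mathcal E$ put
$$F=(I_{2y}-r_yI_{xy})-\frac{r_y}{r_1}\rho_x(I_{21}-r_1I_{x1}).$$
Under $Q$, both brackets have conditional mean zero given $(X_m,Z)$. Hence $E_QF=0$.

Under $P$, we have $E_P(I_{ty}\mid Z)=\rho_tE_P(I_{t1}\mid Z)$. The terms with $X_j=x$ cancel, leaving
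$$E_PF=E_P\{I(\mathcal E)I_{21}\rho_2(1-e^\theta)\},\qquad
\theta=\log\frac{r_y\rho_x}{r_1\rho_2}=\begin{cases}\kappa,&y=2,\\g_x-g_2-\kappa,&y=0.\end{cases}$$
In both cases $\theta$ has constant sign on $\mathcal E$, and $|\theta|\ge c_0\Gamma$. Also $\rho_2\ge e^{-2K}$. By (8),

$$|E_PF-E_QF|\ge c(\tau)\Gamma.\tag{9}$$

*Step 3: reduction to half-spaces.* Expanding $F$ gives at most six terms. Each is $\pm I(\mathcal E)I_{st}$ times at most five factors from the list
$$r_y,\quad 1/r_1,\quad h_m(2)e^{u_x},\quad e^{-u_x},\quad e^{v_x},\quad e^{A_m(u_x)}.$$
Each factor $\phi$ is a nonnegative monotone function of an affine form in at most $d$ coordinates, and is at most $M=e^{2K}$ on $\mathcal E$. There we have $\phi=\int_0^M I(\phi>t)\,dt$, and each set $\{\phi>t\}$ is a half-space.

Every term is therefore, up to sign, an integral of total mass at most $M^5$ of indicators of intersections of at most $22+4+5=31$ half-spaces. It follows that $|E_PF-E_QF|\le6M^5\|P-Q\|_d$. Together with (9), this proves the lemma. ∎

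Theorem 1(a) is Lemma 3 with $d=p$.

For Theorem 3(a), we use a minimum distance estimator (Yatracos, 1985). By Sauer's lemma, $\mathcal H_d$ cuts at most $\{p^d(N+1)^{d+1}\}^{31}$ subsets out of $N$ points. Its Vapnik–Chervonenkis dimension is thus $\nu=O(d\log p)$.

For a class of events of dimension $\nu$, the uniform deviation of $\widehat P$ from $P$ is at most $C\sqrt{\{\nu+\log(1/\zeta)\}/n}$ with probability at least $1-\zeta$, where $C$ is universal (Devroye & Lugosi, 2001, Chapters 2–4). At the stated sample size, this gives $\|\widehat P-P\|_d\le c_1\Gamma/3$.

Choose any $Q\in\mathcal P_d(\tau,\Gamma)$ with $\|\widehat P-Q\|_d\le c_1\Gamma/3$. Such a $Q$ exists, since $P$ qualifies. Then $\|P-Q\|_d<c_1\Gamma$, and Lemma 3 shows that $Q$ has the correct ancestor relation. ∎

## C. Proof of Theorems 1(b) and 3(b)

Choose an integer $L\ge3$ with $d\tau(L)\le b/16$, and put $q=b/\{32d(L+1)\}$. A *cell* is an event that fixes at most $2d+1$ variables at values not exceeding $L$.

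**Lemma 4.** *There is $c_2=c_2(\tau,d)>0$ with the following property. If $P\in\mathcal P_d(\tau,\Gamma)$ and a distribution $\widehat P$ is within $c_2\Gamma$ of $P$ on every cell, then Algorithm 1 returns $\mathcal G$.*

*Proof.* Take $c_2\le q/2$. Every common value then has probability at least $q/2$. Every value $y\le L$ of probability at least $2q$ is common. In particular, $0,1,2,3$ are common.

*Step 1: cells of common values are not rare.* Choose $t_1$ with $\tau(t_1)\le q/4$, and let $y\in B_i$. Since $Ef_i(y\mid\boldsymbol X)\ge q/2$, some $\boldsymbol x$ has $\Lambda_i(\boldsymbol x)\le t_1$ and $f_i(y\mid\boldsymbol x)\ge q/4$. For $y\ge1$ this implies $h_i(y)\ge(q/4)e^{-Lt_1}$, and the same bound is trivial for $y=0$. Consequently,
$$f_i(y\mid\boldsymbol x)\ge\psi(t):=(q/8)e^{-L(t_1+t)}\quad\text{whenever }\Lambda_i(\boldsymbol x)\le t.$$

Suppose every cell of $r$ common values has probability at least $\pi_r>0$, starting from $\pi_0=1$. Choose $t$ with $\tau(t)\le\pi_r/2$. For a cell of $r+1$ common values, condition on all predecessors of its last variable in a topological ordering. Its probability is at least $\pi_{r+1}:=\psi(t)\pi_r/2$. Thus every cell of common values has probability at least $\pi=\pi_{2d+1}$.

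Take also $c_2\le\pi c_0/20$. The log-probability of every such cell is then estimated within $c_0\Gamma/10$. Each contrast (6) is therefore estimated within $0.8c_0\Gamma$.

*Step 2: visible arrows.* For an edge $k\to j$, we have $P(X_k=2,D_{jk}\ge\Gamma)\ge b/2$. The probability that $\Lambda_j(\boldsymbol X^{k\leftarrow x})>K$ for some $x\in\{1,2,3\}$ is at most $b/32$. The probability that some parent of $j$ takes a value that is not common is at most $d\tau(L)+2dq(L+1)\le b/8$.

Hence there are common values $z$ of the other parents and $x\in\{1,3\}$ with
$$|g_j(x_k=x,z)-g_j(x_k=2,z)|\ge2c_0\Gamma.$$
Any further variables can be set to the common value $1$. Lemma 1 and Step 1 now give the following fact.

(∗) If $|U|\le2d+1$ and $U$ closes at $j$, the visible arrows in $U$ that touch $j$ are exactly $\{k\to j:k\in pa(j)\}$.

*Step 3: induction.* Suppose $R$ contains the parents of all its members, as it does initially. If $j\in R$ has no child in $R$, then it has no descendant in $R$, and $(j,pa(j))$ passes line 3 by (∗).

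Conversely, let $(j,T)$ pass, and suppose $j$ has a child $l\in R$. Let $m$ be the last member of $T\cup\{l\}$ in a topological ordering, and put $U=T\cup\{j,m\}\cup pa(m)$. Then $U\subseteq R$ and $U$ closes at $m$. Also $|U|\le2d+1$, because either $m\in T$ or $j\in pa(m)$. There are two cases.

- If $m\in T$, line 3 requires $m\to j$ to be visible in $U$, which contradicts (∗) at $m$.
- If $m=l$, then (∗) at $m$ makes $j\to m$ visible in $U$, which contradicts line 3.

So $j$ has no child in $R$. Applying (∗) to $U=T\cup\{j\}\cup pa(j)$ gives $T=pa(j)$. Removing $j$ preserves the assumption on $R$, which completes the induction. ∎

For Theorem 1(b), suppose $\mathrm{TV}(P,Q)\le c_2\Gamma$ and run the algorithm with $\widehat P=P$. Lemma 4 applies to both networks, so $\mathcal G=\mathcal G'$.

For Theorem 3(b), there are at most $\{p(L+1)+1\}^{2d+1}$ cells. Hoeffding's inequality and a union bound give the hypothesis of Lemma 4 at the stated sample size. Tabulating the cells takes $O(np^{2d+1})$ operations. Each of the $p$ rounds examines $O(p^{2d+1})$ triples $(j,T,U)$. ∎

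## D. Proof of Theorems 2 and 3(c)

Constants in this section depend only on $W$. Note that $\Gamma\le C$.

**Theorem 2(a).** Under $P$, each probability in (6) is at least $c$. By Lemma 1, $|\Delta_{1\to2}|\ge c\Gamma$ for one of $x=1,3$. Under any network with graph $2\to1$, the same contrast is zero. One of its six probabilities must therefore differ by at least $c'\Gamma$.

**Theorem 2(b).** Let $f(y;u,v)$ be the zero-inflated Poisson mass function, with rate $\lambda=e^u$ and mean $\mu=(1-\eta)\lambda$. The operator $\partial_u-\lambda\partial_v$ annihilates $w=v+\lambda$, so (3) gives
$$(\partial_u-\lambda\partial_v)\log f(y;u,v)=y-\mu.$$

Also by (3), the first partial derivatives of $\log f$ are bounded by $C(1+y+\lambda)$, and the second by $C(1+\lambda^2)$. The first and second partial derivatives of $\varphi(u,v)=\sqrt{f(\cdot\,;u,v)}$ thus have $\ell^2$ norm at most $C(1+\lambda^2)$. For $|u|,|v|\le W$ and all real $t,r$, Taylor's formula gives, in $\ell^2$,

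$$\varphi(u+t,v-\lambda t+r)=\varphi(u,v)\{1+\tfrac12t(y-\mu)\}+O\{(t^2+|r|+r^2)e^{2|t|}\}.\tag{10}$$

Let $\varphi_i,\lambda_i,\mu_i$ correspond to $(u,v)=(\gamma_i,\delta_i)$. Let $\alpha,\beta$ be the edge coefficients of $P$, and put $a=\alpha+\lambda_2\beta$. In (4) we have $\lambda=\lambda_2e^{2\beta}$, so $\lambda\sinh\beta=\lambda_2\beta+O(\beta^2)$. Since $\cosh\beta-1\ge\beta^2/2$, it follows that $|a|+\beta^2\le C\Gamma$.

Apply (10) to $X_2$ given $X_1=x$, with $t=\beta x$ and $r=ax$. All exponential moments of $X_1$ are finite, so in $\ell^2$,

$$\sqrt{P(x,y)}=\varphi_1(x)\varphi_2(y)\{1+\tfrac12\beta x(y-\mu_2)\}+O(\Gamma).\tag{11}$$

Now define $Q$ through the following predictors:
$$X_2:\quad (u,v)=(\gamma_2+\beta\mu_1,\ \delta_2-\lambda_2\beta\mu_1),$$
$$X_1\mid X_2=y:\quad (u,v)=\big(\gamma_1+\beta(y-\mu_2),\ \delta_1-\lambda_1\beta(y-\mu_2)+a'y\big).$$
Here $a'=\pm\Gamma$. It enters the absolute value in (4) additively, so one choice of sign makes the signal of $Q$ at least $\Gamma$. The parameters of $Q$ are bounded by $C$.

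Let $\widetilde\varphi_2$ be the square root of the law of $X_2$ under $Q$. Applying (10) to the conditional law of $X_1$ gives
$$\sqrt{Q(x,y)}=\varphi_1(x)\widetilde\varphi_2(y)\{1+\tfrac12\beta(x-\mu_1)(y-\mu_2)\}+O(\Gamma).$$
By (10), $\widetilde\varphi_2=\varphi_2\{1+\tfrac12\beta\mu_1(y-\mu_2)\}+O(\beta^2)$. The bound on the first derivatives of $\log f$ also gives $\|(1+y)(\widetilde\varphi_2-\varphi_2)\|_2=O(|\beta|)$. Substituting these shows that $\sqrt Q$ has the same expansion (11) as $\sqrt P$. Hence $H(P,Q)\le C\Gamma$. ∎

**Theorem 3(c).** The affinity $\mathcal A=\sum\sqrt{PQ}=1-H^2/2$ is at least $\sqrt{P(0,0)Q(0,0)}\ge c$. Therefore $\mathcal A\ge e^{-C\Gamma^2}$. By the Cauchy–Schwarz inequality, the Bayes error for deciding between $P^n$ and $Q^n$ with equal prior weights is
$$e_n=\tfrac12\sum\min(P^n,Q^n)\ge\tfrac14\mathcal A^{2n}.$$

Assign $P$ or $Q$ to each of the $N=\lfloor p/2\rfloor$ pairs independently and uniformly. The posterior factorizes over pairs, so no estimator orients all of them correctly with probability above $(1-e_n)^N$. Success probability $1-\zeta$ forces $Ne_n\le-\log(1-\zeta)\le2\zeta$. Thus
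$$2Cn\Gamma^2\ge\log\frac{N}{8\zeta}\ge\log\frac{p}{24\zeta}\ge\frac13\log\frac p\zeta,$$
where the last step uses $p/\zeta\ge200$. ∎

## E. Proof of Theorem 4

Identity (3) holds for any function $u_j$. For a function of $x\in\{1,2,3\}$, write $\nabla^2a=a_1-2a_2+a_3$.

Consider an edge $j\to m$, and fix the other parents of $m$. If $\nabla^2u_m=0$ as a function of $x_j$, then (7) applies with $\beta$ equal to the common increment of $u_m$, and with $K$ replaced by the finite value of $\Lambda_m$ at $x_j=2$. So $\nabla^2u_m=\nabla^2g_m=0$ forces $\alpha_{mj}=0$ and makes $u_m$ constant over $x_j\in\{1,2,3\}$. By assumption, there are therefore values of the other parents at which

$$(\nabla^2u_m,\nabla^2g_m)\ne(0,0).\tag{12}$$

Suppose two networks have the same law $P$ but different ancestor relations. Take $j,m,U$ from Lemma 2, and consider the second difference in $x$,
$$\nabla^2\log P(X_j=x,X_m=y,\boldsymbol X_{U\setminus\{j,m\}}=z).$$
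Computed in $\mathcal G'$, it equals $\log h'_j(3)-2\log h'_j(2)$, which does not depend on $y$. Computed in $\mathcal G$, it equals a term free of $y$ plus
$$y\nabla^2u_m+I(y=0)\nabla^2g_m.$$
Comparing $y=1$ with $y=2$ gives $\nabla^2u_m=0$, and then $y=0$ gives $\nabla^2g_m=0$. This holds for every $z$ in the support, contradicting (12).

The two graphs therefore share a topological ordering. By (3) and (12), the conditional law of a node given its predecessors depends on each of its parents. It depends on no other predecessor, so the parent sets agree. ∎
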